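# Exact Limits on Re-weighting the Hypotheses of AdaBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two of the soft margin algorithms of Rätsch, Onoda and Müller (2001) run AdaBoost and then re-weight its hypotheses by linear or quadratic programming. Those authors suspected that hypotheses collected in pursuit of a hard margin can be poor material for a soft one. We determine how poor.

Suppose that the base learner exactly minimizes the weighted error over a class of binary hypotheses closed under negation, and that some vote has margin $\gamma$ on all but a fraction $\eta$ of the training patterns. Consider the best classifier, linear or not, that can be built from AdaBoost's hypotheses. For $\gamma<1/3$ and sufficiently small $\eta$, its worst-case error on the clean training patterns is exactly $Q(\eta,\gamma)/2$, for an explicit function $Q$. For every fixed $\gamma<1$, the error is of order $\eta^{\gamma/(1+\gamma)}/\ln(1/\eta)$ as $\eta\to0$. The tolerable noise level is exponentially small in $1/\gamma$, whereas the linear program over the whole class tolerates a level of order $\gamma$.

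For $\gamma<1/25$, small $\eta$ and any regularization constant above $1/Q$, we also construct separable samples on which AdaBoost reaches a hard margin, yet its hypotheses support only an arbitrarily small soft margin. Finally, we find the exact error exponent for classes that need not be closed under negation.

**Keywords:** AdaBoost, soft margin, linear programming, label noise, lower bounds

## 1. Introduction

Rätsch, Onoda and Müller (2001), cited below as ROM, proposed three ways of adapting AdaBoost (Freund & Schapire, 1997) to noisy data. One changes the pattern weights during boosting. The other two, LP$_{\rm REG}$-AdaBoost and QP$_{\rm REG}$-AdaBoost, build on Grove and Schuurmans (1998). They leave boosting untouched and recompute the coefficients afterwards. These two-stage methods did less well in the experiments, and ROM (Section 5.2) suggested that the hypotheses from the first stage were to blame.

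For the *hard* margin there is little to fear. By Corollary 4 of ROM, AdaBoost with an exact base learner asymptotically achieves at least half of the best possible value. We ask what survives of this for the *soft* margin, and how much any second stage can repair.

Earlier lower bounds concern a linear vote. Long and Servedio (2010) showed that random label noise can make the vote of any convex potential booster useless. Schapire and Freund (2012, Section 12.3) give a version with binary hypotheses for the exponential loss. Mansour, Nock and Williamson (2023) showed that non-linear models overcome the Long–Servedio example. Closest to our question are Ben-David, Loker, Srebro and Sridharan (2012). They bounded the error of loss minimizers in terms of $\eta$ and $\gamma$, to within a factor of two for the hinge loss. For the exponential loss they gave a lower bound that grows exponentially with $1/\gamma$, and no matching upper bound. Our lower bounds apply to every function of the selected hypotheses, and in a wide range they match our upper bound exactly.

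In Section 2 we define $Q$ and show that early stopping with a shifted threshold comes arbitrarily close to error $Q/2$. In Section 3 we show that no second stage does better in the worst case, and we treat other step sizes and random noise. Section 4 turns to separable samples and confirms the suspicion of ROM in the hard margin regime. In Section 5 we drop closure under negation and find that their margin bound determines the error exponent.

## 2. What AdaBoost's hypotheses always provide

### 2.1. Algorithms and noise model

Let $(x_1,y_1),\dots,(x_l,y_l)$ be a training sample with $y_i=\pm1$ and with repetitions allowed. Let $H$ be a class of $\pm1$-valued hypotheses. The *margin* of a function $f$ on a pattern is $y_if(x_i)$.

The sample and the class form an *$(\eta,\gamma)$-problem* if some convex combination $f^*$ of $H$ has margin at least $\gamma$ on a set of at least $(1-\eta)l$ *clean* patterns. The other patterns are *outliers*. The problem is *symmetric* if $H=-H$. Throughout, $0<\gamma<1$ and $0<\eta<\gamma/(1+\gamma)$.

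The *edge* of a hypothesis is its weighted mean margin. AdaBoost starts from $F_0=0$. In round $t$ it uses weights proportional to $e^{-y_iF_{t-1}(x_i)}$ and finds $h_t\in H$ of largest edge $r_t$, breaking ties arbitrarily. If $r_t\le2\Delta$, it stops without using $h_t$. Otherwise it sets

$$F_t=F_{t-1}+\alpha_th_t,\qquad \alpha_t=\tfrac12\ln\frac{1+r_t}{1-r_t}.$$

This is Figure 1 of ROM with $\phi=1/2$ and exact weighted minimization. We take $\Delta=0$ unless stated otherwise. Each round divides the loss $L_t=\frac1l\sum_ie^{-y_iF_t(x_i)}$ by $\cosh\alpha_t$. If some hypothesis has no training error, it is returned alone, and we disregard this trivial case.

For $C\ge1$, the *soft margin* of a convex combination $f$ is

$$\operatorname{sm}_C(f)=\max_{\varrho}\Big[\varrho-\frac Cl\sum_{i=1}^l\big(\varrho-y_if(x_i)\big)_+\Big].$$

LP$_{\rm REG}$-AdaBoost maximizes it over convex combinations of $h_1,\dots,h_T$. If $\operatorname{sm}_C(f)>0$, then $f$ has training error below $1/C$, since the optimal $\varrho$ is positive and each mistake costs at least $C\varrho/l$. Taking $\varrho=\gamma$ gives

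$$\operatorname{sm}_C(f^*)\ge\gamma-C\eta(1+\gamma).\tag{1}$$

So the linear program over *all* of $H$, with a suitable $C$, has error at most $(1+\gamma)\eta/\gamma$. This is the familiar guarantee for the hinge loss (Ben-David et al., 2012).

To cover all second stages at once, we define the *residual error* of a run as

$$\inf_T\ \min_\Phi\ \frac1l\,\#\{i\text{ clean}:\Phi(h_1(x_i),\dots,h_T(x_i))\ne y_i\},$$

where $\Phi$ ranges over all Boolean functions. Let $R(\eta,\gamma)$ be its supremum over runs of AdaBoost on symmetric $(\eta,\gamma)$-problems.

### 2.2. The function $Q$

For $a\ge1$ put

$$Z(a)=(a-1)e^{1+a\gamma}+(1+a\gamma)e^{1-a}+\frac{1+\gamma}{\gamma}.$$

The first term increases with $a$ and the second decreases. The share of the second term in $Z(a)$ therefore falls strictly from $\gamma/(1+\gamma)$ to $0$. We define $a=a(\eta,\gamma)>1$ and $Q=Q(\eta,\gamma)$ by

$$\eta=\frac{(1+a\gamma)e^{1-a}}{Z(a)},\qquad Q=\frac{1+\gamma}{\gamma Z(a)}.\tag{2}$$

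Two limits describe $Q$. For fixed $\gamma$ and $\eta\to0$ we have $\eta\sim\gamma e^{-a(1+\gamma)}$, so

$$Q\sim\frac{(1+\gamma)^2}{e\gamma\ln(1/\eta)}\Big(\frac\eta\gamma\Big)^{\gamma/(1+\gamma)}.\tag{3}$$

For $\gamma\to0$ and $\eta=e^{-z/\gamma}$ with $z>0$ fixed, we have $a\gamma\to z$, so

$$Q\to\frac1{1+ze^{1+z}}.\tag{4}$$

### 2.3. The upper bound

**Theorem 1.** *For all $\eta,\gamma$ and $0<\delta<1$ there are $T_0,\Delta_0,\varrho_0>0$ with the following property. Run AdaBoost with $T\ge T_0$ and $\Delta\le\Delta_0$ on any symmetric $(\eta,\gamma)$-problem. Then:*

1. *For some $t\le T_0$ and some threshold $b$, the classifier $\operatorname{sign}(F_t-b)$ errs on at most $(Q+\delta)l/2$ clean patterns.*
2. *If $1\le C<1/(Q+4a\eta+\delta)$, then LP$_{\rm REG}$-AdaBoost attains soft margin at least $\varrho_0\,[1-C(Q+4a\eta+\delta)]$.*

*In particular, $R(\eta,\gamma)\le Q/2$.*

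The proof is given in Appendix A. The second stage in part 1 is crude, and one might expect LP or QP re-weighting to give a much better guarantee. We now show that they do not.

## 3. Decoys and the exact worst case

### 3.1. Construction

From Long and Servedio (2010) we take the idea of holding the booster at a tuned stationary point by mislabeling patterns of large margin. We must also keep every useful hypothesis from being selected during a possibly infinite run.

Fix a rational $\gamma$ and positive integers $j,k$ such that $n=j+k$ is even and

$$\sigma:=j-\gamma k>0.$$

Fix $s>0$ with $e^{s/j}$ rational. The sample consists of the following cells.

| Type | Number of cells | Mass of each cell | Label |
|---|---|---|---|
| bulk | $k$ | $e^s$ | $+1$ |
| outlier | $j$ | $e^{-ks/j}$ | $-1$ |
| blind | $2$ | $\sigma/(2\gamma)$ | one $+1$, one $-1$ |

Choose $M$ and $\xi:\mathbb Z_M\to\{\pm1\}$ with mean $\gamma$. Each bulk or blind cell consists of $M$ inputs of equal mass, indexed by $\mathbb Z_M$. Each outlier cell is a single input. All masses are rational, so a finite sample realizes these proportions.

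The class $H$ contains two kinds of hypotheses, together with their negations.

- The *expert* $g_p$, for $p\in\mathbb Z_M$, has margin $\xi(p+p')$ on input $p'$ of every bulk or blind cell. It has margin $-1$ on the outliers. The average of the experts has margin $\gamma$ on all bulk and blind cells, which are the clean ones.
- A *decoy* is any hypothesis that is constant on each cell, takes the same value on both blind cells, and is correct on exactly half of the other $n$ cells.

Every function of the decoys misclassifies one whole blind cell. So if only decoys are selected, the residual error is at least half of the blind fraction of the sample.

**Lemma 2.** *Let $\eta,\gamma$ be given, with $a,Q$ as in (2). After an arbitrarily small increase of $\gamma$, the parameters can be chosen so that the outlier fraction is below $\eta$, the blind fraction is arbitrarily close to $Q$, and*

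$$\Big(s,\ \frac jk,\ \frac{ks}j,\ \frac n\sigma\Big)\quad\text{is arbitrarily close to}\quad\Big(1+a\gamma,\ \frac{1+a\gamma}{a-1},\ a-1,\ a\Big).$$

*The integer $n$ can be taken arbitrarily large and of either parity.*

**Proof:** All these quantities are continuous in $(\gamma,s,j/k)$. At $s=1+a\gamma$ and $j/k=(1+a\gamma)/(a-1)$, the other two ratios take the stated values. The total bulk, outlier and blind masses are then proportional to the three terms of $Z(a)$. Increase $a$ slightly to push the outlier fraction strictly below $\eta$, and then approximate. □

### 3.2. Why the experts lose

Let $F$ be any linear combination of decoys. Its margins on the $n$ bulk and outlier cells sum to zero, and so do the logarithms of their masses. Multiplying masses by $e^{-yF}$, we obtain unnormalized weights

$$w_i=e^{-v_i},\qquad\sum_{i=1}^nv_i=0,\qquad W_\pm=\frac\sigma{2\gamma}e^{\mp x},\tag{5}$$

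where $W_\pm$ belong to the blind cells and $x$ is the value of $F$ there. Thus decoys cannot change the geometric mean of the $w_i$.

Put $\chi(v)=v/(1-e^{-v})$, with $\chi(0)=1$. This function is positive and increasing. It satisfies $\chi(v)\le1+v$ for $v\ge0$, and

$$\chi(v)=\frac v2+\frac v2\coth\frac v2\ge1+\frac v2.$$

**Lemma 3.** *Let $w_1,\dots,w_N>0$ have geometric mean $\Gamma$, and put $v_i=\ln(\Gamma/w_i)$. There is a probability vector $\lambda$ with $0<\lambda_i\le\chi(v_i)/N$ and $\sum_i\lambda_iw_i=\Gamma$. If all $v_i\le3/2$, then for every real $\mu$,*

$$0\le\sum_iw_i-N\Gamma\le\sum_i|w_i-\mu|.\tag{6}$$

**Proof:** Take $\lambda_i$ proportional to $\chi(v_i)$. Then $\sum_i\chi(v_i)(1-w_i/\Gamma)=\sum_iv_i=0$ and $\sum_i\chi(v_i)\ge N$, which gives the first claim. The middle term of (6) is non-negative by the inequality of arithmetic and geometric means. It equals $\sum_i(1-N\lambda_i)(w_i-\mu)$, and $|1-N\lambda_i|\le1$ because $\chi(3/2)<2$. □

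Let $\beta_i$ be the mean margin of an expert on cell $i$. It is $\gamma$ on bulk cells and $-1$ on outlier cells, so $\sum_i\beta_i=-\sigma$. All experts have the same unnormalized edge

$$G=\sum_i\beta_iw_i+\gamma(W_++W_-).$$

A best decoy is correct on the $n/2$ heaviest of the $n$ cells and on the heavier blind cell. If $\mu$ is a median of the $w_i$, its unnormalized edge is

$$D=\sum_i|w_i-\mu|+|W_+-W_-|.$$

**Lemma 4.** *Let $w_i,W_\pm$ be real numbers. Suppose that $\sigma/(2\gamma)$ lies between $W_+$ and $W_-$, and that $\sum_i\lambda_iw_i=1$ for a probability vector $\lambda$. Then*

$$|G|\le\kappa D,\qquad\text{where }\kappa=\max\Big\{\gamma,\ \max_i|\beta_i+\sigma\lambda_i|\Big\}.$$

**Proof:** The numbers $\beta_i+\sigma\lambda_i$ sum to zero. Hence

$$G=\sum_i(\beta_i+\sigma\lambda_i)(w_i-\mu)+\gamma\Big(W_++W_--\frac\sigma\gamma\Big).\tag{7}$$

The last bracket has absolute value at most $|W_+-W_-|$. □

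This argument does not involve the step sizes. Call an algorithm an *exponential booster* if, in every round,

- its weights are proportional to $e^{-y_iF(x_i)}$ for some linear combination $F$ of its earlier hypotheses, and
- it either stops or selects a hypothesis of largest edge, and it must stop if that edge is at most $2\Delta$.

This includes shrinkage, re-fitting of all coefficients, and ROM's AdaBoost-type algorithm with any $\phi\le1/2$.

**Corollary 5.** *If $\gamma+\sigma\le1$, every exponential booster selects only decoys.*

**Proof:** As long as only decoys have been selected, (5) holds and Lemma 3 gives $0<\lambda_i<1$. Thus $\kappa<1$. Either $|G|<D$, or all edges vanish and the booster stops. □

For example, take $\gamma=1/9$, $j=1$, $k=3$ and $e^s=3$. We get five clean cells of 81 patterns each and a *single* outlier. The class consists of 15 binary attributes and their negations. Every second stage misclassifies at least 81 of the 406 patterns, however long boosting runs. By (1), the linear program over all of $H$ with $C=40$ misclassifies at most 10.

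### 3.3. The exact value

The condition $\gamma+\sigma\le1$ is too restrictive for the approximation in Lemma 2. For AdaBoost itself we can replace it by a bound on how light a cell becomes.

**Theorem 6.** *If $a(1-3\gamma)\ge4$, then*

$$R(\eta,\gamma)=\tfrac12\,Q(\eta,\gamma).$$

*The lower bound holds for every way of breaking ties and every $\Delta\ge0$.*

The condition holds for each $\gamma<1/3$ once $\eta$ is small enough. For instance, it holds whenever $\gamma\le1/10$ and $\eta\le\gamma/400$.

**Proof:** The upper bound is Theorem 1. For the lower bound, choose parameters by Lemma 2 with $n$ even, and put $A=s+\ln2$. We may assume

$$\gamma+\frac\sigma n\chi(2A)<1,\qquad\frac\sigma n\chi(ks/j)<2.\tag{8}$$

Indeed, $\chi(v)\le v+\frac12$ for $v\ge2$. At the limiting parameter values we therefore have $\chi(2A)<4+2a\gamma\le a(1-\gamma)$, and also $\chi(a-1)\le a$.

We show by induction that only decoys are selected and that

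$$|x|\le A,\qquad v_i\le2A\ \text{ on bulk cells},\qquad v_i\le\max\{2A,ks/j\}\ \text{ on outlier cells}.\tag{9}$$

These bounds hold initially. Given (9), Lemma 3 and (8) yield $\kappa<1$. So AdaBoost either stops or selects a best decoy.

Let $P$ and $N$ be the mean of $w_i$ over the cells on which this decoy is right and wrong, respectively. The total weight never increases, and the blind weight is smallest at the start. Hence $\sum_iw_i\le ne^s$, and so $P\le e^A$. By (5) and the inequality of the means, $PN\ge1$, so $N\ge e^{-A}$. The step size satisfies

$$e^{2\alpha}=\frac{nP+(\sigma/\gamma)e^{|x|}}{nN+(\sigma/\gamma)e^{-|x|}}\le\max\{P/N,\ e^{2|x|}\}\le e^{2A}.$$

The step replaces $|x|$ by $\big||x|-\alpha\big|\le A$. On a misclassified cell, $v_i$ decreases. A correctly classified cell lies in the heavier half, so it has $w_i\ge N$. Thus $v_i\le A$ before the step and $v_i\le2A$ after it. This restores (9).

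The residual error is therefore at least half of the blind fraction, and that fraction is arbitrarily close to $Q$. □

Table 1 shows the size of the effect. By (4), as $\gamma\to0$, the largest noise level at which a two-stage method can guarantee a fixed error $\varepsilon\in(0,1/2)$ is

$$\eta=e^{-(z+o(1))/\gamma},\qquad\text{where }ze^{1+z}=\frac1{2\varepsilon}-1.$$

*Table 1.* Worst-case errors, rounded, from (1) and (2).

| $\gamma$ | $\eta$ | Best second stage after AdaBoost | LP over all of $H$ (upper bound) |
|---|---|---|---|
| 0.1 | $10^{-4}$ | 13% | 0.11% |
| 0.1 | $10^{-6}$ | 6% | 0.0011% |
| 0.01 | $10^{-4}$ | 44% | 1.01% |
| 0.01 | $10^{-6}$ | 39% | 0.0101% |

### 3.4. Other step sizes and random noise

ROM view boosting as annealing and discuss slowing it down. Asymptotically, no choice of step sizes improves on the above guarantee.

**Theorem 7.** *Fix any $\gamma\in(0,1)$. As $\eta\to0$, there are symmetric $(\eta,\gamma)$-problems on which every exponential booster has residual error at least $(1-o(1))Q/2$. In particular, $R(\eta,\gamma)\sim Q/2$.*

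The proof is given in Appendix B. So far the samples have been exactly tuned. With a positive stopping constant $\Delta$, as in ROM's pseudo-code, the limit (4) also appears for random samples and random noise.

**Theorem 8.** *Fix $z,\varepsilon>0$. For every sufficiently small rational $\gamma$ there are a finite symmetric class, an input distribution and a target, separated with margin $\gamma$ by a convex combination of the class, with the following property. Draw $l$ independent patterns and flip each label independently with probability $\eta=e^{-z/\gamma}$. Fix $0<\Delta<1/2$. With probability tending to one as $l\to\infty$, every function of the hypotheses selected by any exponential booster has generalization error at least*

$$\frac1{2(1+ze^{1+z})}-\varepsilon.$$

The proof is given in Appendix C.

## 4. Hard margin versus soft margin

The samples of Section 3 are not separable. The regime studied by ROM is a different one: the class can fit even the outliers, and AdaBoost goes on to build a hard margin. The residual error on the training sample is then zero, and the quantity of interest is the soft margin. It is governed by the same function $Q$.

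**Theorem 9.** *Suppose that $a(1-25\gamma)>26$. For all $C_0>1/Q$ and $\varepsilon>0$ there is a symmetric $(\eta,\gamma)$-problem on which, however ties are broken:*

1. *AdaBoost never stops, and eventually all training margins are positive.*
2. *For every $T$ and every $C\ge C_0$, each convex combination $f$ of $h_1,\dots,h_T$ has $\operatorname{sm}_C(f)\le\varepsilon$.*

The proof is given in Appendix D. Part 2 covers the outputs of both LP$_{\rm REG}$-AdaBoost and QP$_{\rm REG}$-AdaBoost.

By (1), the whole class offers soft margin at least $\gamma/2$ for all $C\le\gamma/(4\eta)$. This range extends beyond $1/Q$ by a factor of at least $e^{a-1}/(4a)$. Hence the factor of two guaranteed for the hard margin has no finite counterpart for the soft margin.

Conversely, Theorem 1 bounds the soft margin away from zero, uniformly over all symmetric $(\eta,\gamma)$-problems, whenever $1\le C<1/(Q+4a\eta)$. Under the assumption of Theorem 9,

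$$\frac{Q+4a\eta}{Q}\le1+4\gamma a^2e^{1-a}<1+10^{-8}.$$

The critical regularization constant is thus $1/Q$, up to this factor.

## 5. Classes without negation

Theorem 1 uses symmetry, which lets AdaBoost take back weight that it has given to a hypothesis. Let $R^+(\eta,\gamma)$ be the worst residual error over all $(\eta,\gamma)$-problems, symmetric or not. Put

$$\varrho_\gamma=\frac{-\ln(1-\gamma^2)}{\ln\frac{1+\gamma}{1-\gamma}}.$$

This is the margin bound in Corollary 4 of ROM for $\phi=1/2$ and weighted error $(1-\gamma)/2$.

**Theorem 10.** *For fixed $\gamma\in(0,1)$ and $\eta\to0$,*

$$R^+(\eta,\gamma)=\eta^{\varrho_\gamma/(1+\varrho_\gamma)+o(1)}.$$

The proof is given in Appendix E. Compared with (3), the available margin $\gamma$ is replaced in the exponent by the guaranteed margin $\varrho_\gamma$. For small $\gamma$ this roughly halves the exponent.

## 6. Conclusion

Re-weighting cannot supply hypotheses that AdaBoost never selected, and a fraction of outliers exponentially small in $1/\gamma$ can keep the useful ones out. For symmetric classes and an exact base learner, we have computed the resulting worst-case error exactly in the range of Theorem 6, and asymptotically for every margin. In this worst-case sense, no second stage improves on early stopping with a shifted threshold.

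These results use constructed classes and do not predict behavior on benchmark data. They also do not cover AdaBoost$_{\rm REG}$, whose weights depend on the influence of a pattern as well as on its margin. They do support the principle behind that algorithm, which is to limit the effect of outliers while the hypotheses are being generated.

## Appendix

### A. Proof of Theorem 1

Put

$$z=a\gamma,\qquad\theta=z+e^{-1-z},\qquad c=(1+z)/\theta.$$

Then $\theta\ge1/e$ and $1\le c\le e$. From (2) we get $(1-\eta-Q)e^{-1-z}+\eta e^{a-1}=zQ$, that is,

$$(1-\eta)e^{-1-z}+\eta e^{a-1}=\theta Q.\tag{10}$$

*A bound at each round.* Write $m_i=y_iF_t(x_i)$ and $B_t=\alpha_1+\dots+\alpha_t$. By symmetry, every edge lies in $[-r_{t+1},r_{t+1}]$. Since $L_t\le1$,

$$\frac1l\sum_ie^{-m_i}\big(m_i-a\,y_if^*(x_i)\big)\ge-r_{t+1}(B_t+a).\tag{11}$$

The term of a clean pattern with margin $m$ is at most

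$$e^{-m}(m-z)\le\min\{e^{-1-z},\ (1+z)m-z\}=e^{-1-z}-\theta(1-cm)_+.$$

The first entry of the minimum is the maximum of the left side. The second is its tangent at $0$. The tangent is an upper bound by concavity for $m\le z+2$, and it exceeds the maximum for $m\ge1$.

The term of an outlier is at most $e^{-m}(m+a)\le e^{a-1}$. We also have

$$e^{-m}(m+a)\le e^{a-1}+\theta(1+ca)-\theta(1-cm)_+.$$

This is immediate for $m\ge-a$. For $m<-a$ it follows from $e^{-m}\ge1+z=\theta c$.

Let $J=\frac1l\sum_i(1-cm_i)_+$, and let $J_{\rm cl}$ be the part of this sum contributed by clean patterns. Insert the above bounds into (11), and use (10) and $1+ca\le4a$. If $r_{t+1}(B_t+a)\le\delta/e$, we obtain

$$J_{\rm cl}\le Q+\delta,\qquad J\le Q+4a\eta+\delta.\tag{12}$$

The same bounds hold if $L_t\le\delta/e$, because $(1-cm)_+\le c(1-m)_+\le e^{1-m}$. Call $t\ge0$ *good* if either of these two conditions holds.

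*A good round occurs early.* We use the summability argument familiar from greedy approximation (Jones, 1987). Consider the run with $\Delta=0$. If it stops, its last round is good.

Suppose that none of $0,\dots,t$ is good, and put $K=2e/\delta$. Since

$$1+\tfrac12\sum_{p\le t}\alpha_p^2\le\prod_{p\le t}\cosh\alpha_p=1/L_t,$$

we have $\sum_{p\le t}\alpha_p^2\le K$. For $p\le t$ it follows that $B_p\le\sqrt{Kp}$ and

$$\alpha_{p+1}\ge r_{p+1}>\frac{\delta}{e(\sqrt{Kp}+a)}.$$

The squares of the right side have a divergent sum. So the first good $t$ is at most some $T_0(a,\delta)$, and $r_1,\dots,r_t$ exceed some $2\Delta_0(a,\delta)>0$. A run with $\Delta\le\Delta_0$ therefore reaches this round.

*Part 1.* Draw $b$ uniformly from $[-1/c,1/c]$. Then $\operatorname{sign}(F_t-b)$ errs on pattern $i$ with probability at most $\frac12(1-cm_i)_+$. By (12), some $b$ has the required property.

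*Part 2.* If $L_t>\delta/e$, then $B_t\le\sqrt{KT_0}$. Otherwise, replace $\alpha_t$ by $\min\{\alpha_t,\ln K\}$. A last step of length $\alpha\le\alpha_t$ leaves loss at most $2e^{-\alpha}$, so the loss stays at most $\delta/e$.

In both cases we have a non-negative combination $F$ satisfying (12), with coefficient sum $B\le\sqrt{KT_0}+\ln K$. The assumption on $C$ gives $J<1$, so $B>0$. Choosing $\varrho=1/(cB)$ yields

$$\operatorname{sm}_C(F/B)\ge\frac{1-CJ}{cB}.$$

Take $\varrho_0=1/\big(e(\sqrt{KT_0}+\ln K)\big)$. □

### B. Proof of Theorem 7

Put $\omega=2\gamma/(1+\gamma)$ and fix $0<\delta<1-\omega$. The positive integers $m$ with fractional part $\{\omega m\}\in[\omega,\omega+\delta]$ have bounded gaps. For rational $\omega$ they form a periodic set containing $1$. For irrational $\omega$ this is a standard property of rotations.

For such $m$, put $n=2m$, $j=\lfloor\omega m\rfloor+1$ and $k=n-j$. Then $\sigma=(1+\gamma)(1-\{\omega m\})$ is positive and lies in $[1-\gamma-2\delta,\ 1-\gamma]$.

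Let $\Lambda=\ln(\gamma/\eta)$. Choose $m$ so that $n=\frac{1-\gamma}{1+\gamma}\Lambda+O(1)$, and set

$$s=\frac jn\ln\frac j{k\eta}.$$

The total outlier mass is then $\eta$ times the total bulk mass, so the outlier fraction is below $\eta$. Arbitrarily small increases of $\gamma$ and $s$ meet the rationality requirements and preserve $\sigma>0$ and $\gamma+\sigma\le1$. Thus Corollary 5 applies.

Put

$$u=\frac{\sigma\Lambda}{(1+\gamma)n}=\frac\sigma{1-\gamma}+o(1).$$

Since $j/n=(\gamma+\sigma/n)/(1+\gamma)$, we have $j/k\to\gamma$ and $s=\gamma\Lambda/(1+\gamma)+u+o(1)$. The blind fraction is asymptotic to

$$\frac{\sigma e^{-s}}{\gamma k}\sim ue^{-u}\,\frac{(1+\gamma)^2}{\gamma\Lambda}\Big(\frac\eta\gamma\Big)^{\gamma/(1+\gamma)}.$$

Let $\delta\to0$ and compare with (3). □

### C. Proof of Theorem 8

Use the cells and decoys of Section 3.1 with $j=1$ and $s=1+z$. Let $k$ be the least odd integer with $ks\ge\ln(2/\eta)$. Then $\gamma k\to z/(1+z)$ as $\gamma\to0$. Margins below refer to the labels in the table of Section 3.1. The target agrees with these labels, except that it is $+1$ on the outlier cell.

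Split that cell, too, into $M$ inputs of equal mass, for a suitable $M$. Define the experts there by cyclic shifts with mean margin $\beta_i=-(1-\gamma)$. For $\gamma\le1/2$, their average separates the target with margin $\gamma$. Now put

$$\sigma=-\sum_i\beta_i=1-\gamma-\gamma k,$$

which tends to $1/(1+z)$.

Let $\psi(m)=(1-\eta)e^{-m}-\eta e^m$. For small $\gamma$ we have $\psi(s)>0$ and $\psi(ks)\le-1$. Give each bulk cell mass $1/\psi(s)$, the outlier cell mass $-1/\psi(ks)\le1$, and each blind cell mass $\sigma/(2\gamma\psi(0))$. The blind fraction tends to $1/(1+ze^{1+z})$. It remains to show that only decoys are selected.

Let $F$ be a linear combination of decoys, with margin $m$ on a given cell. In the population edges, this cell enters with a net weight equal to its mass times $\psi(m)$. For the outlier cell the factor is $-\psi(-m)$ instead. Both factors decrease with $m$.

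The net weights $w_i$ equal $1$ at the margins $(s,\dots,s,-ks)$. These margins sum to zero, as do those of $F$. Hence $\min_iw_i\le1\le\max_iw_i$, and a vector $\lambda$ as in Lemma 4 exists. Likewise, $\sigma/(2\gamma)$ lies between $W_+$ and $W_-$. Since $\gamma+\sigma\le1-\gamma$, the lemma gives

$$|G|\le(1-\gamma)D\quad\text{for every such }F.$$

Let $\delta=\gamma\Delta/2$. With probability tending to one, the frequency of every input-label pair is within a factor $1\pm\delta$ of its probability. Let $W$ be the total population weight under $e^{-yF}$. On this event, simultaneously for all $F$, each unnormalized empirical edge is within $\delta W$ of its population value. The total empirical weight is at least $(1-\delta)W$.

Suppose that an expert or its negation has the largest empirical edge. Then $D-\delta W\le(1-\gamma)D+\delta W$, so $D\le2\delta W/\gamma$. Its normalized edge is at most

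$$\frac{(1-\gamma)D+\delta W}{(1-\delta)W}\le\frac{2\delta}{\gamma(1-\delta)}\le2\Delta,$$

and the booster stops without using it. □

### D. Proof of Theorem 9

The assumption says that $(1+a\gamma)/(a-1)<1/25$. By Lemma 2, choose parameters with $n$ odd, $n\ge1/\varepsilon$, blind fraction $q\ge1/C_0$, and

$$\frac{j+1}k\le\frac1{25},\qquad\frac{ks}j\ge\frac94,\qquad\frac\sigma n\Big(1+\frac{ks}j\Big)<2.\tag{13}$$

Call the bulk and outlier cells the *first block*. Replace the two blind cells by a *second block* of $n$ clean cells, each of mass $d=\sigma/(\gamma n)$. Define the experts on these cells as on the bulk. A decoy is now any cellwise constant hypothesis whose cell margins have the same sum on both blocks, this sum being $+1$ or $-1$.

The average of all decoys with sum $+1$ has margin $1/n$ everywhere. Hence every round has edge at least $1/n$, and the loss tends to zero. No hypothesis is perfect, so part 1 follows.

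Any convex combination $f$ of decoys has mean margin at most $1/n$ on the second block. For $Cq\ge1$, Jensen's inequality gives

$$\operatorname{sm}_C(f)\le\max_\varrho\big[\varrho-Cq(\varrho-1/n)_+\big]=1/n.$$

So it suffices to show that only decoys are selected.

*The invariant.* A combination of decoys has the same average cell margin on both blocks. After rescaling all weights by a common factor, the two blocks have weights $w_i=e^{-v_i}$ and $w_i'=de^{-v_i'}$, with $\sum_iv_i=\sum_iv_i'=0$. Let $W$ be the total weight and $\Gamma$ the geometric mean of the bulk weights. Put

$$\Psi=\frac W{k\Gamma+nd}.$$

By the inequality of the means, $\Psi\ge1$. We maintain three properties.

- **(a)** The $v_i'$ lie in an interval of length $3/2$. The $v_i$ of the bulk cells lie in an interval $I$ of length $3/2$, and all outlier cells have $v_i\ge\min I$.
- **(b)** All outlier cells have $v_i\le ks/j$.
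- **(c)** $\Psi\le5/4$.

They hold initially, when $\Psi\le1+j/k$. Since the $v_i$ and the $v_i'$ sum to zero, (a) implies $\max I\le3/2$ and $v_i'\le3/2$.

*A decoy is selected.* Let $\mu,\mu'$ be the median weights of the blocks. A best decoy is correct on the $(n+1)/2$ heaviest cells of each block. Its unnormalized edge is $D_0+\mu+\mu'$, where

$$D_0=\sum_i|w_i-\mu|+\sum_i|w_i'-\mu'|.$$

With $\lambda$ from Lemma 3 for the first block, we get as in (7)

$$G=\sum_i(\beta_i+\sigma\lambda_i)(w_i-\mu)+\gamma\Big(\sum_iw_i'-nd\Big).$$

On bulk cells, $0<\beta_i+\sigma\lambda_i\le\gamma+2\sigma/n<1$, since $\gamma$ and $\sigma/n$ are below $1/25$. On outlier cells, $0<\sigma\lambda_i<2$ by (b) and (13). Applying (6) to the second block, we get $|G|\le D_0$. So a best decoy is selected. Let $\alpha$ be its step size and $\Psi'$ the new value of $\Psi$.

*The step is short.* Before rescaling, the step divides $W$ by $\cosh\alpha$. The decoy has mean margin at most $(j+1)/k$ on the bulk and $1/n$ on the second block. So both geometric means are multiplied by at least $e^{-\alpha/25}$, and

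$$1\le\Psi'\le\Psi\,\frac{e^{\alpha/25}}{\cosh\alpha}.\tag{14}$$

The function $\ln\cosh\alpha-\alpha/25$ is positive and increasing for $\alpha\ge1/10$. At $\alpha=3/4$ it exceeds $0.228>\ln(5/4)$. Hence $\alpha<3/4$.

*Property (c).* If $\alpha\ge1/10$, then $\Psi'\le\Psi$. Otherwise $D_0\le W\tanh\alpha\le W/10$. Apply (6) to the bulk and to the second block, and use $w_i\le\mu+|w_i-\mu|$ on the outliers. Since $\mu\le2W/n$, this gives

$$W-(k\Gamma+nd)\le D_0+j\mu\le0.18\,W.$$

By (14), $\Psi'\le e^{0.004}/0.82<5/4$.

*Properties (a) and (b).* The step adds $\alpha$ to $v_i$ on correctly classified cells and subtracts $\alpha$ on the others. Rescaling then subtracts $\alpha/n$ from all of them.

More than half of the first block is bulk, so the median $\bar v$ lies in $I=[p,p+3/2]$. Before rescaling, the correctly classified cells and the misclassified bulk cells move, respectively, into

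$$[p+\alpha,\ \bar v+\alpha]\qquad\text{and}\qquad[\bar v-\alpha,\ p+\tfrac32-\alpha].$$

The convex hull of these intervals has length at most $\max\{3/2,2\alpha\}=3/2$. Misclassified outlier cells stay at or above $\bar v-\alpha$. The same argument applies to the second block, which proves (a).

Finally, an outlier's $v_i$ can increase only if $v_i\le\bar v\le3/2$. It then ends at most at $9/4\le ks/j$. This proves (b). □

### E. Proof of Theorem 10

For $0<r<1$ put

$$\vartheta(r)=\frac{\ln(1-r^2)}{2\ln(1-r)}=\frac12\Big(1-\frac{\ln(1+r)}{-\ln(1-r)}\Big).$$

This function is increasing, since $\ln(1+r)/r$ decreases and $-\ln(1-r)/r$ increases. Also $\vartheta(\gamma)=\varrho_\gamma/(1+\varrho_\gamma)$.

Let $\pi$ be the normalized weight of the outliers. Round $t$ multiplies $\pi$ by at most $1/(1-r_t)$, with equality if $h_t$ errs on all outliers.

*Upper bound.* Fix $0<\delta<\gamma/2$ and let $\eta<\delta$. While $\pi\le\delta$, comparison with $f^*$ gives $r_t\ge\gamma-2\delta$. If this lasts forever, the loss tends to zero. Otherwise, let $T$ be the first round after which $\pi>\delta$. Then $\prod_{t\le T}(1-r_t)<\eta/\delta$, so

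$$L_T=\prod_{t\le T}(1-r_t)^{\vartheta(r_t)}\le(\eta/\delta)^{\vartheta(\gamma-2\delta)}.$$

The loss bounds the training error, and $\delta$ is arbitrary.

*Lower bound.* We use independent hypotheses, an idea from Freund's (1995) lower bound on the number of boosting rounds. We may assume that $\eta$ is rational, by decreasing it by at most a factor of two. Fix rationals $\gamma',r$ with $\gamma\le\gamma'<r<1$, and put

$$\delta=\frac{r-\gamma'}2,\qquad N=\Big\lceil\frac{\ln\eta}{\ln(1-\gamma)}\Big\rceil+\Big\lceil\frac{\ln\delta}{\ln(1-\delta)}\Big\rceil.$$

On the clean patterns, let the following be independent: a uniform label, the margins of $N$ decoys, each of mean $r$, and a uniform index in $\mathbb Z_M$. The index defines experts as in Section 3.1, whose average has margin $\gamma'$. Add one input of mass fraction $\eta$ on which all hypotheses err. Negations are not included. All probabilities are rational, so a finite sample realizes them.

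As long as only decoys have been selected, an unused decoy has edge $r(1-\pi)-\pi$. An expert has the smaller edge $\gamma'(1-\pi)-\pi$. So no expert is selected in the first $N$ rounds.

In those rounds, $r_t\ge\gamma$ while $\pi\le\delta$, and $r_t\ge\delta$ while $\pi\le\gamma'/(1+\gamma')$. By the choice of $N$, the weight $\pi$ exceeds $\gamma'/(1+\gamma')$ within $N$ rounds. It never decreases, so the experts have negative edge from then on and are never selected.

The best function of the decoys is their majority vote. The residual error is therefore at least

$$(1-\eta)\Pr\Big[\operatorname{Bin}\Big(N,\frac{1+r}2\Big)<\frac N2\Big]=(1-r^2)^{N/2+o(N)}.$$

Letting $r\downarrow\gamma$ gives the exponent $\vartheta(\gamma)$. □
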